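# Common and Ensemble-Specific Covariance Corrections in Ensemble Kalman Inversion: Saturation, Duality and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman inversion (EnKI) is often accelerated by multiplying the sample covariance by an adaptive factor. Krishnanunni, Wittmer, Bui-Thanh and Nguyen observed that giving each member its own factor produced errors that none of their other schemes reached at any iteration, and they left the reason open. We prove that the two kinds of correction have different convergence rates on linear ill-posed problems. With a common factor, the ensemble mean is always a convex combination of Tikhonov solutions. As a consequence, for noise level $\delta$, no adaptive rule, stopping time or ensemble size improves on a rate $\delta^{1/(1+\gamma)}$, however smooth the truth is. Here $\gamma$ describes the smoothing of the forward operator relative to the prior. We then derive explicit ensemble-specific factors from the Lagrangian dual functions of the members. With these factors and the discrepancy principle, a single Kalman update attains the optimal rate $\delta^{1-\gamma/s}$ for every smoothness $s\ge1$ up to any prescribed order, without knowledge of $s$. Both results concern finite ensembles drawn from the prior, and the prior covariance need not commute with the forward operator.

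## 1 Introduction

Ensemble Kalman inversion [1, 2] estimates an unknown $u^\dagger$ from data $d=Au^\dagger+\eta$ using only evaluations of the forward operator $A$. We absorb the noise covariance into $A$ and $d$. With multiplicative covariance corrections, the iteration reads

$$
u_{k+1}^{(i)}=u_k^{(i)}+\alpha_k^{(i)}C_kA^*\big(I+\alpha_k^{(i)}AC_kA^*\big)^{-1}\big(d-Au_k^{(i)}\big),\qquad i=1,\dots,N,\tag{1}
$$

where $C_k$ is the sample covariance of the current ensemble and $\alpha_k^{(i)}>0$. We call the correction *common* if $\alpha_k^{(i)}$ does not depend on $i$, and *ensemble-specific* otherwise. Many rules for choosing a common factor have been proposed, under the names of adaptive inflation and adaptive step size [3, 4, 5].

Krishnanunni et al. [6] derived the ensemble Kalman update by randomizing a Lagrangian dual problem. They used this viewpoint to design a common correction, EnKI-MC (I), and an ensemble-specific correction, EnKI-MC (II). In both of their linear experiments, the competing schemes failed to match the best error of EnKI-MC (II), even when run far beyond their stopping criterion. This raises two questions. Is there a limit on the accuracy of all common corrections? Can ensemble-specific corrections pass it?

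The dynamics of linear EnKI are described in [2, 7] in continuous time and in [8] for a constant step. Parzer and Scherzer [9] showed that the square-root variant is a low-rank Tikhonov method, and obtained optimal rates within the smoothness range of that method. Tienstra [10] proved related statistical rates for ensemble Kalman–Bucy inversion, again up to a smoothness limit set by the prior. Che et al. [11] proved that inflation makes the square-root variant converge exponentially to a least-squares solution. It is classical that Tikhonov regularization *saturates*: its rate stops improving once the truth is smooth enough [12, 13]. To our knowledge, there is no corresponding lower bound for all adaptive choices of a common factor in (1), and no error analysis for ensemble-specific factors.

In this work we answer both questions affirmatively for linear problems. Section 2 fixes the setting. In Section 3, Theorem 1 shows that every common correction keeps the ensemble mean in the convex hull of the Tikhonov path of the initial ensemble. In Section 4, Theorem 2 bounds the distance from the truth to this hull from below, uniformly in the ensemble size. The bound therefore applies even to factors chosen with knowledge of the truth. Section 5 derives an ensemble-specific correction from the dual functions of [6]. In Section 6, Theorem 3 shows that one update with this correction is order optimal beyond the saturation threshold. It then beats every iterate of every common correction by a power of the noise level.

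## 2 Setting and assumptions

The operator $A:\mathcal U\to\mathcal Y$ is bounded and linear between real separable Hilbert spaces. The initial ensemble $u^{(1)},\dots,u^{(N)}$ has mean $\bar u$ and anomalies $e^{(i)}=u^{(i)}-\bar u$. We write

$$
\Omega=N^{-1/2}[e^{(1)},\dots,e^{(N)}],\qquad \hat C=\Omega\Omega^*,\qquad \hat M=A\hat CA^*.
$$

The symbols $\lesssim$ and $\asymp$ hide constants independent of the noise, the ensemble size and the correction factors.

The algebraic results hold for every ensemble. The convergence rates use the following assumption.

**Assumption 1.** The members $u^{(i)}$ are independent samples from $\mathcal N(m,C)$, where $C$ is trace class. The operator $A$ is injective, and $M=ACA^*$ has the following properties.

1. Its positive eigenvalues $\mu_1\ge\mu_2\ge\dots$, with orthonormal eigenvectors $\phi_j$, satisfy $\mu_j\asymp j^{-\beta}$ for some $\beta>1$.
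2. For some $\gamma\in(0,\frac12)$ and $L\ge1$,
$$
L^{-1}\|M^\gamma v\|\le\|A^*v\|\le L\|M^\gamma v\|\qquad\text{for all }v\in\mathcal Y.\tag{2}
$$

Condition (2) is the link condition of regularization in Hilbert scales [12, 13]. For example, suppose $A$ and $C$ are diagonal with entries $j^{-a}$ and $j^{-b}$, where $a>0$ and $b>1$. Then $\beta=2a+b$ and $\gamma=a/\beta$.

The noise is deterministic, with $\|\eta\|\le\delta$. We say that the truth has smoothness $s$ if

$$
A(u^\dagger-m)=M^s\omega\qquad\text{for some }\omega\in\mathcal Y.\tag{3}
$$

We will use the following consequence of (2). If $Au=M^\nu x$ with $\nu\ge\gamma$, then

$$
\|u\|\le L\|M^{\nu-\gamma}x\|\le L\|Au\|^{1-\gamma/\nu}\|x\|^{\gamma/\nu}.\tag{4}
$$

Indeed, $|\langle u,A^*v\rangle|\le L\|M^{\nu-\gamma}x\|\|A^*v\|$ for all $v$, and $A^*$ has dense range. The second inequality is Hölder's inequality in the eigenbasis of $M$.

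**Remark 1 (The optimal rate).** For $s\ge1$, no method has worst-case error $o(\delta^{1-\gamma/s})$ over the class (3) with $\|\omega\|\le1$. To see this, take the first $j$ with $\mu_j^s\le\delta$ and put $u=\mu_j^{s-1}CA^*\phi_j$. Both truths $m\pm u$ are consistent with the data $Am$, and $\|u\|\ge\mu_j^s/\|A^*\phi_j\|\gtrsim\delta^{1-\gamma/s}$.

## 3 EnKI with a common correction as an average of Kalman updates

For a mean $x$, a covariance $P$ and $t\ge0$, define

$$
\mathcal T(t;x,P)=x+tPA^*(I+tAPA^*)^{-1}(d-Ax).
$$

This is one Kalman update with factor $t$. Equivalently, it is the Tikhonov solution with regularization parameter $1/t$.

Let $K=\alpha PA^*(I+\alpha APA^*)^{-1}$. A *common step* with factor $\alpha>0$ and inflation $\rho>0$ replaces $(x,P)$ by

$$
x^+=\mathcal T(\alpha;x,P),\qquad P^+=\rho(I-KA)P(I-KA)^*\quad\text{or}\quad P^+=\rho(I-KA)P.
$$

The first type, with $\rho=1$, is the effect of (1) with a common factor on the sample mean and covariance. The second type is the square-root update. The parameter $\rho$ allows the anomalies to be rescaled between steps.

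**Proposition 1 (Merging two updates).** *For every common step and every $t\ge0$,*

$$
\mathcal T(t;x^+,P^+)=\int\mathcal T(t';x,P)\,\pi(dt').
$$

*Here $\pi$ is a probability measure on $[0,2\alpha+\rho t]$ with at most two atoms and with mean $\alpha+\rho t$. It depends only on $\alpha$, $\rho t$ and the type of the step.*

*Proof.* The case $t=0$ is immediate, so let $t>0$. Put $H=APA^*$. We have

$$
(I-KA)PA^*=PA^*(I+\alpha H)^{-1},\qquad A(I-KA)=(I+\alpha H)^{-1}A.
$$

Hence $P^+A^*=\rho PA^*(I+\alpha H)^{-p}$, where $p=2$ for the first type and $p=1$ for the second. Also $d-Ax^+=(I+\alpha H)^{-1}(d-Ax)$. Substitution gives

$$
\mathcal T(t;x^+,P^+)=x+PA^*g(H)(d-Ax),
$$

where $g$ is the rational function $(1-r(\mu))/\mu$ and

$$
r(\mu)=\frac1{1+\alpha\mu}\cdot\frac1{1+\rho t\mu(1+\alpha\mu)^{-p}}.
$$

The point $\mathcal T(t';x,P)$ has the same form with $r(\mu)=(1+t'\mu)^{-1}$. It therefore suffices to decompose $r$.

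For $p=1$ we have $r(\mu)=(1+(\alpha+\rho t)\mu)^{-1}$. For $p=2$, let $t_-<t_+$ be the roots of $z^2-(2\alpha+\rho t)z+\alpha^2$. They satisfy $0<t_-<\alpha<t_+<2\alpha+\rho t$, and

$$
r(\mu)=\frac{1+\alpha\mu}{(1+t_+\mu)(1+t_-\mu)}=\frac w{1+t_+\mu}+\frac{1-w}{1+t_-\mu},\qquad w=\frac{t_+-\alpha}{t_+-t_-}\in(0,1).
$$

Finally, $wt_++(1-w)t_-=t_++t_--\alpha=\alpha+\rho t$. ∎

The positivity of these weights is an instance of the closure properties of Stieltjes functions [14].

**Theorem 1 (Representation of all common corrections).** *Let $x_k$ be the mean after $k$ common steps started from $(\bar u,\hat C)$, with factors $\alpha_0,\dots,\alpha_{k-1}$ and inflations $\rho_0,\dots,\rho_{k-1}$. Put $T_k=\sum_{j<k}\rho_0\cdots\rho_{j-1}\alpha_j$. Then*

$$
x_k=\int\mathcal T(t;\bar u,\hat C)\,\pi_k(dt),
$$

*where $\pi_k$ is a finitely supported probability measure on $[0,2T_k]$ with mean $T_k$. It depends only on the parameters and types of the steps. In particular, however these are chosen,*

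$$
x_k\in\mathcal H(d):=\operatorname{conv}\{\mathcal T(t;\bar u,\hat C):t\ge0\}.
$$

*Proof.* Let $(x_j,P_j)$ be the moments after $j$ steps. Start from $x_k=\mathcal T(0;x_k,P_k)$ and apply Proposition 1 to each atom, for the steps $j=k-1,\dots,0$ in turn. Step $j$ transforms the mean of the measure by $t\mapsto\alpha_j+\rho_jt$. It transforms the upper bound on the support by $t\mapsto2\alpha_j+\rho_jt$. ∎

The theorem covers vanilla EnKI, EnKI-MC (I), and the rules of [3, 4] as implemented in [6].

**Remark 2 (From one update to many).** For a fixed schedule, let $x_k^\infty$ be the mean obtained from the exact moments $(m,C)$. The measure $\pi_k$ is the same for both runs. Hence, in every norm,

$$
\mathbb E\|x_k-x_k^\infty\|\le\sup_{t\le2T_k}\mathbb E\|\mathcal T(t;\bar u,\hat C)-\mathcal T(t;m,C)\|.
$$

This reduces the non-asymptotic analysis of the whole iteration to that of a single update, the problem studied in [6, 15].

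**Remark 3 (Nesterov acceleration).** The remaining competitor in [6] is the momentum scheme of [16]. Theorem 1 does not cover its discrete iterates, but its formal continuous-time limit also stays in $\mathcal H(d)$. That limit is

$$
\ddot u^{(i)}+\tfrac3t\dot u^{(i)}=C(t)A^*(d-Au^{(i)}).
$$

Along an eigenvalue $\mu$ of $\hat M$, the residuals are multiplied by the solution of $\ddot r+3\dot r/t=-\mu r^3$ with $r(0)=1$ and $\dot r(0)=0$. This solution is $r=(1+\mu t^2/8)^{-1}$, so the mean equals $\mathcal T(t^2/8;\bar u,\hat C)$.

## 4 Saturation of EnKI with common corrections

A point $u\in\mathcal H(d)$ with mixing measure $\pi$ satisfies

$$
A(u-u^\dagger)=-r(\hat M)A(u^\dagger-\bar u)+(I-r(\hat M))\eta,\qquad r(\mu)=\int\frac{\pi(dt)}{1+t\mu}.\tag{5}
$$

Here $0<r\le1$, the function $r$ is nonincreasing, and $\mu r(\mu)$ is nondecreasing. The last property forces the method to fit noise in weak directions whenever it removes the bias in strong directions. The following theorem quantifies this for random ensembles of every size.

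**Theorem 2 (Saturation for every schedule and ensemble size).** *Let Assumption 1 hold and let $u^\dagger\ne m$. There are a constant $c>0$ and deterministic vectors $\eta_\delta$ with $\|\eta_\delta\|=\delta$ such that, for $d^\pm=Au^\dagger\pm\eta_\delta$,*

$$
\lim_{\delta\to0}\ \inf_{N\ge2}\ \mathbb P\Big[\max_\pm\operatorname{dist}\big(u^\dagger,\mathcal H(d^\pm)\big)\ge c\,\delta^{1/(1+\gamma)}\Big]=1.
$$

*Proof.* Choose an index $q=q(\delta)$ with $\mu_q\asymp\delta^{1/(1+\gamma)}$. Put $\tau=\mu_q/15$ and $\eta_\delta=\delta\phi_q$. We treat the cases $N\ge K_1q$ and $N<K_1q$ separately, where $K_1$ is a large fixed integer.

*Step 1: comparison of covariances for $N\ge K_1q$.* We use the following bound of Koltchinskii and Lounici [17]. Let $\hat\Gamma$ be the empirical second moment of $n$ independent $\mathcal N(0,\Gamma)$ vectors, where $\|\Gamma\|\le1$. If $t\ge1$ and $n\ge\operatorname{tr}\Gamma+t$, then with probability at least $1-e^{-t}$,

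$$
\|\hat\Gamma-\Gamma\|\le c_0\sqrt{(\operatorname{tr}\Gamma+t)/n},
$$

where $c_0$ is an absolute constant.

Take $\Gamma=M(M+\tau)^{-1}$, whose trace is at most $q+\tau^{-1}\sum_{j>q}\mu_j\lesssim q$. The operator $(M+\tau)^{-1/2}\hat M(M+\tau)^{-1/2}$ has the law of $\frac{N-1}N\hat\Gamma$ with $n=N-1$. Thus, for $K_1$ large enough, with probability at least $1-e^{-q}$,

$$
\tfrac12(M+\tau)\preceq\hat M+\tau\preceq2(M+\tau).\tag{6}
$$

Put $b^\dagger=A(u^\dagger-\bar u)$. Since $\mathbb E\|\bar u-m\|^2=\operatorname{tr}C/N$, we also have $\|b^\dagger\|\ge\frac12\|A(u^\dagger-m)\|>0$ with probability tending to one. Steps 2 and 3 take place on these two events.

*Step 2: locating the noise in the sample spectrum.* Since $\mu_q+\tau=16\tau$, inequality (6) gives

$$
\langle\phi_q,(\hat M+\tau)\phi_q\rangle\le32\tau,\qquad\langle\phi_q,(\hat M+\tau)^{-1}\phi_q\rangle\le\frac1{8\tau}.
$$

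Let $\Pi$ be the spectral projector of $\hat M$ on $[\tau,127\tau]$. Two applications of Markov's inequality to the spectral measure of $\phi_q$ give $\|\Pi\phi_q\|^2\ge\frac12$.

For a unit vector $v$ in the range of $\Pi$, (6) gives $\langle v,Mv\rangle\le256\tau$. By Jensen's inequality and (2),

$$
\|\Pi A\|=\|A^*\Pi\|\le L(256\tau)^\gamma.\tag{7}
$$

Let $\psi_j$ be orthonormal eigenvectors of $\hat M$ spanning the range of $\Pi$. For one of the two choices $\eta=\pm\eta_\delta$,

$$
\sum_{j:\ \langle\eta,\psi_j\rangle\langle b^\dagger,\psi_j\rangle\le0}\langle\eta,\psi_j\rangle^2\ge\frac{\delta^2}4.
$$

Fix this sign. On the indices in the sum, the two terms of (5) cannot cancel.

*Step 3: either the noise or the bias is large.* Let $u\in\mathcal H(d)$, with function $r$ as in (5).

If $r(\tau)\le\frac12$, then $1-r\ge\frac12$ on $[\tau,127\tau]$. Step 2 gives $\|\Pi A(u-u^\dagger)\|\ge\delta/4$, and (7) yields $\|u-u^\dagger\|\gtrsim\delta\tau^{-\gamma}\asymp\tau$.

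If $r(\tau)>\frac12$, we use $\|\hat M\|\le3\mu_1$, which follows from (6). On the spectrum of $\hat M$ we have $r\ge r(3\mu_1)\ge\tau/(6\mu_1)$. Therefore

$$
\|A(u-u^\dagger)\|\ge\frac{\tau}{6\mu_1}\|b^\dagger\|-\delta\gtrsim\tau,
$$

because $\delta=o(\tau)$. In both cases $\|u-u^\dagger\|\gtrsim\tau$.

*Step 4: ensembles with $N<n:=K_1q$.* The $N$ vectors

$$
\big(\mu_j^{-1/2}\langle A(u^{(i)}-m),\phi_j\rangle\big)_{j\le n}
$$

are independent standard Gaussians in $\mathbb R^n$. Choose a unit vector $\kappa$ uniformly in their orthogonal complement. By rotation invariance, $\kappa$ is uniform on the unit sphere.

Put $v=\sum_{j\le n}\kappa_j\mu_j^{-1/2}\phi_j$, so that $\|v\|\le\mu_n^{-1/2}$. Every $u\in\mathcal H(d)$ lies in the affine span of the ensemble, and hence $\langle A(u-m),v\rangle=0$. It follows that

$$
\|A(u-u^\dagger)\|\ge\mu_n^{1/2}|\langle\kappa,x\rangle|,\qquad x_j=\mu_j^{-1/2}\langle A(u^\dagger-m),\phi_j\rangle.
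$$

By (2), the nonzero vector $A(u^\dagger-m)$ is orthogonal to $\ker M$. Hence $\|x\|\gtrsim1$ for large $n$. A coordinate of $\kappa$ has density at most $\sqrt n$, so

$$
\mathbb P\big[|\langle\kappa,x\rangle|\le\mu_n^{1/2}\|x\|\big]\le2\sqrt{n\mu_n}\to0.
$$

Outside this event, $\|u-u^\dagger\|\gtrsim\mu_n\asymp\tau$ for all $u\in\mathcal H(d)$. ∎

**Remark 4 (Sharpness).** The exponent $1/(1+\gamma)$ is the optimal exponent of Remark 1 at $s=1+\gamma$. It is attained at this smoothness in the limit $N\to\infty$. Indeed, (4) with $\nu=\gamma$ gives $\|\mathcal T(t;m,C)-u^\dagger\|\le L(\|\omega\|/t+t^\gamma\delta)$, and one takes $t=\delta^{-1/(1+\gamma)}$. Common corrections gain nothing from further smoothness.

## 5 Derivation of an ensemble-specific correction from duality

Consider one step of (1), and let $K^{(i)}$ be the gain with factor $\alpha^{(i)}$. The new mean is

$$
\frac1N\sum_i\mathcal T(\alpha^{(i)};\bar u,\hat C)-\frac1N\sum_iK^{(i)}Ae^{(i)}.\tag{8}
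$$

The first term belongs to $\mathcal H(d)$. The second vanishes for equal factors, and in general it measures the correlation between factors and anomalies. We will use it to cancel the bias of the first term.

### 5.1 The algorithm

Fix a base factor $\alpha>0$. As in [6], the Kalman update of member $i$ has the dual function

$$
\mathscr D_i(\lambda)=-\tfrac12\langle\lambda,(\alpha^{-1}I+\hat M)\lambda\rangle+\langle\lambda,Au^{(i)}-d\rangle.
$$

Let $\bar{\mathscr D}$ be the average of these functions. Then $\mathscr D_i(\lambda)-\bar{\mathscr D}(\lambda)=\langle\lambda,Ae^{(i)}\rangle$. We set

$$
\alpha^{(i)}(\lambda)=\alpha\exp\Big(\big[\mathscr D_i(\lambda)-\bar{\mathscr D}(\lambda)+\tfrac12\langle\lambda,\hat M\lambda\rangle\big]_B\Big),\qquad B=(\log N)^{2/3},\tag{9}
$$

where $[\,\cdot\,]_B$ denotes truncation to $[-B,B]$. A member with a larger dual value thus receives a larger factor.

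The motivation for (9) is as follows. In strongly observed directions, the updated residual of member $i$ is nearly proportional to $1/\alpha^{(i)}$. The reciprocal factors therefore act as weights. The weights given by (9) are Cameron–Martin densities, which translate a Gaussian measure.

Let $v(\lambda)$ be the mean (8) with the factors (9). We adjust $\lambda$ by the update used in the method of multipliers [18]:

$$
\lambda_0=0,\qquad\lambda_{j+1}=\lambda_j+\alpha\big(Av(\lambda_j)-d\big).\tag{10}
$$

The first iterate $\lambda_1$ is the maximizer of $\bar{\mathscr D}$.

**Algorithm 1 (One Kalman update with dual correction factors).**

*Input:* the initial ensemble, the data $d$, the noise bound $\delta$ and an integer $\ell\ge1$.

1. Evaluate $Au^{(i)}$ for $i=1,\dots,N$, and set $\alpha=1$.
2. Compute $\lambda_\ell$ from (10).
3. If $\|Av(\lambda_\ell)-d\|>(2\ell+2)\delta$, double $\alpha$ and return to line 2.
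4. Apply one step of (1) to the initial ensemble with the factors $\alpha^{(i)}(\lambda_\ell)$.

*Output:* the updated ensemble mean $v=v(\lambda_\ell)$.

Each $Av(\lambda)$ is a linear combination of the stored evaluations. The algorithm therefore needs $N$ forward evaluations in total, and no adjoint.

### 5.2 The algorithm in ensemble coordinates

Write the thin singular value decomposition of $A\Omega$ as $\Psi S^{1/2}Q$. Here $S$ is a positive diagonal $J\times J$ matrix, $\Psi^*\Psi=QQ^T=I$, and $Q\mathbf1=0$. We choose $\Psi$ as a measurable function of $\hat M$. Let $\xi_i\in\mathbb R^J$ be the $i$-th column of $\sqrt N\,Q$, so that

$$
\frac1N\sum_i\xi_i=0,\qquad\frac1N\sum_i\xi_i\xi_i^T=I.
$$

Define

$$
E=\Omega Q^T,\qquad y=S^{-1/2}\Psi^*(d-A\bar u),\qquad z=-S^{1/2}\Psi^*\lambda,\qquad F=\alpha S(I+\alpha S)^{-1}.
$$

Then $AE=\Psi S^{1/2}$ and $\hat CA^*=ES^{1/2}\Psi^*$. The factors (9) become

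$$
\alpha^{(i)}=\alpha e^{-t_i},\qquad t_i=\big[\langle z,\xi_i\rangle-\tfrac12\|z\|^2\big]_B.
$$

The increment of member $i$ is $E\,\alpha^{(i)}S(I+\alpha^{(i)}S)^{-1}(y-\xi_i)$.

For $f\in[0,1]$ put

$$
h_f(t)=\frac{e^t-1}{f+(1-f)e^t}.
$$

Direct differentiation gives

$$
h_f'(t)=\frac{e^t}{(f+(1-f)e^t)^2},\qquad |h_f(t)|,\ |h_f'(t)|,\ |h_f''(t)|\le e^{|t|}.\tag{11}
$$

Let $h_F(t)$ be the diagonal matrix obtained by letting $f$ run over the diagonal entries of $F$. Then

$$
\alpha^{(i)}S(I+\alpha^{(i)}S)^{-1}=F-F(I-F)h_F(t_i).
$$

Consequently $v(\lambda_j)=\bar u+E\theta_j$, where $z_0=0$ and

$$
\theta_j=Fy+(I-F)V(z_j),\qquad z_{j+1}=z_j+F\big(y-V(z_j)\big),\tag{12}
$$

$$
V(z)=\frac FN\sum_ih_F(t_i)(\xi_i-y).
$$

The effect of the correction is easiest to see for a widely spread ensemble. Dilating the anomalies leaves $\mathcal H(d)$ unchanged, so it does not help any common correction.

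**Proposition 2 (The filter of a dilated ensemble).** *Fix any ensemble, $\alpha$ and $\ell$. Replace $u^{(i)}$ by $\bar u+\rho e^{(i)}$ and $\alpha$ by $\alpha/\rho^2$. As $\rho\to\infty$,*

$$
v(\lambda_\ell)\to\bar u+E(I-R)y,\qquad R=(I-F)(I-F^2)^\ell.
$$

*Proof.* The substitution fixes $F$ and the $\xi_i$, and replaces $(E,y)$ by $(\rho E,y/\rho)$. The limit is therefore given by linearizing (12) at $y=0$. Since $h_f(0)=0$ and $h_f'(0)=1$, we have $V(z)=Fz+O(\|z\|^2+\|y\|^2)$. The linearized iteration satisfies

$$
y-Fz_{j+1}=(I-F^2)(y-Fz_j),\qquad y-\theta_j=(I-F)(y-Fz_j).
$$

The claim follows from $z_0=0$. ∎

The residual factor $R$ decays like $\mu^{-\ell-1}$ for large eigenvalues $\mu$. In contrast, the function $r$ in (5) never decays faster than $\mu^{-1}$.

**Remark 5 (Three members already give an unbounded gap).** In $\mathbb R^2$, take

$$
N=3,\quad\bar u=0,\quad\hat C=I,\quad A=\operatorname{diag}(1,\delta^{1/3}),\quad u^\dagger=(1,0),\quad\eta=(0,\delta),
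$$

with $\delta<1$. A point with residual function $r$ has error vector $\big(-r(1),(1-r(\delta^{2/3}))\delta^{2/3}\big)$. In $\mathcal H(d)$ we have $r(1)\ge\delta^{2/3}r(\delta^{2/3})$, so the error is at least $\frac12\delta^{2/3}$. The limit in Proposition 2, with $\ell=2$ and $\alpha=\delta^{-1/3}$, has error at most $5\delta$.

## 6 Order-optimal convergence of the ensemble-specific correction

We now analyze Algorithm 1 without dilation and without any smallness condition on the truth. We compare (12) with the iteration in which the ensemble average is replaced by a Gaussian expectation:

$$
V_\infty(z)=F\,\mathbb E\big[h_F\big(\langle z,\xi\rangle-\tfrac12\|z\|^2\big)(\xi-y)\big],\qquad\xi\sim\mathcal N(0,I_J).
$$

Let $z_j^\infty$ and $\theta_j^\infty$ solve (12) with $V_\infty$ in place of $V$, keeping the same $F$ and $y$. Then

$$
\theta_\ell=\theta_\ell^\infty+(I-F)\Delta_\ell,\qquad\Delta_j:=V(z_j)-V_\infty(z_j^\infty).\tag{13}
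$$

Proposition 3 estimates the first term and Proposition 4 the second. Theorem 3 combines them.

**Proposition 3 (Estimates for $\theta_\ell^\infty$).** *Let $\ell\ge1$, $1\le s\le\ell+1$ and $1\le\alpha\le\delta^{-2}$. Suppose that*

$$
y=S^{s-1/2}w+S^{-1/2}\zeta,\qquad\|\zeta\|\le2\delta,\qquad\|S\|,\|w\|\le K_0.
$$

*Then $\|Fy\|\lesssim1$, and $\|z_j^\infty\|\lesssim1$ for $j\le\ell$. Moreover, $\theta_\ell^\infty=(I-R)y$ for a diagonal matrix $R$ satisfying*

$$
\|R\|\le\ell,\qquad\|(I-R)S^{-1/2}\|\lesssim\sqrt\alpha,\qquad\|RS^s\|\lesssim\alpha^{-s}+\alpha^{-1/2}\delta.\tag{14}
$$

*The constants depend only on $K_0$ and $\ell$.*

*Proof.* We use the elementary bounds

$$
\|FS^{-1/2}\|\le\tfrac12\sqrt\alpha,\qquad\|(I-F)^jS^\nu\|\lesssim\alpha^{-\min(j,\nu)},\qquad\alpha^{-1}\lesssim1-f,\tag{15}
$$

where $f$ is any diagonal entry of $F$. The first of these gives $\|Fy\|\lesssim1$.

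*Step 1: a scalar recursion.* Let $G$ be standard normal. For $\sigma\ge0$ put $t=\sigma G-\sigma^2/2$, $W=e^t$ and $D=f+(1-f)W$. Define

$$
a_\sigma(f)=\mathbb E\frac WD=1+f\,\mathbb Eh_f(t),\qquad b_\sigma(f)=\mathbb E\frac W{D^2}=\mathbb Eh_f'(t).
$$

Gaussian integration by parts gives

$$
y-V_\infty(z)=a_{\|z\|}(F)y-Fb_{\|z\|}(F)z.
$$

Write $\sigma_j=\|z_j^\infty\|$. By induction, $z_j^\infty=p_j(F)y$ and $y-V_\infty(z_j^\infty)=U_j(F)y$, where

$$
p_0=0,\qquad U_j=a_{\sigma_j}-fb_{\sigma_j}p_j,\qquad p_{j+1}=p_j+fU_j.
$$

Thus $\theta_\ell^\infty=(I-R)y$ with $R=(I-F)U_\ell(F)$.

*Step 2: boundedness.* The function $W\mapsto W/D$ is concave, $\mathbb EW=1$ and $D\ge f$. Therefore $0\le fb_\sigma\le a_\sigma\le1$. Since

$$
p_{j+1}=(1-f^2b_{\sigma_j})p_j+fa_{\sigma_j},
$$

we obtain $0\le p_j\le jf$ and $-j\le U_j\le1$. This proves $\|R\|\le\ell$ and $\sigma_j\le j\|Fy\|\lesssim1$.

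By (11), $|1-a_{\sigma_\ell}|\lesssim f$. Hence

$$
|1-(1-f)U_\ell|\le f+|1-a_{\sigma_\ell}|+p_\ell\lesssim f.
$$

Together with (15), this proves the second bound in (14).

*Step 3: each multiplier update gains one order.* Write $h=h_f(t)$. The identity $1/D=1-(1-f)h$ gives

$$
a_\sigma=1-(1-f)\mathbb E[Wh],\qquad b_\sigma=1-(1-f)\mathbb E\big[Wh(2-(1-f)h)\big].
$$

By (11), both expectations are bounded and Lipschitz in $\sigma$ on bounded intervals, uniformly in $f\in[0,1]$. On such intervals,

$$
|1-f^2b_\sigma|\lesssim1-f,\qquad|a_\sigma-a_{\sigma'}|+|b_\sigma-b_{\sigma'}|\lesssim(1-f)|\sigma-\sigma'|.
$$

The recursion of Step 1 gives

$$
U_{j+1}=(1-f^2b_{\sigma_j})U_j+(a_{\sigma_{j+1}}-a_{\sigma_j})-fp_{j+1}(b_{\sigma_{j+1}}-b_{\sigma_j}).
$$

Also $|\sigma_{j+1}-\sigma_j|\le\|FU_j(F)y\|$. Therefore

$$
|U_{j+1}|\lesssim(1-f)\big(|U_j|+\|FU_j(F)y\|\big).\tag{16}
$$

Put $\mathcal E=\alpha^{1/2-s}+\sqrt\alpha\,\delta$. We claim that, on the diagonal entries of $F$,

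$$
|U_j|\lesssim(1-f)^j+\mathcal E(1-f),\qquad j\le\ell.
$$

This holds for $U_0=1$. If it holds for $j$, then (15) and the hypothesis on $y$ give

$$
\|FU_j(F)y\|\lesssim\|(I-F)^jS^{s-1/2}w\|+\sqrt\alpha\,\delta+\mathcal E\lesssim\alpha^{-j}+\mathcal E.
$$

Inserting this into (16) and using $\alpha^{-j}\lesssim(1-f)^j$ proves the claim for $j+1$. Finally, since $1\le s\le\ell+1$,

$$
\|RS^s\|\lesssim\|(I-F)^{\ell+1}S^s\|+\mathcal E\|(I-F)^2S^s\|\lesssim\alpha^{-s}+\mathcal E\alpha^{-1}\lesssim\alpha^{-s}+\alpha^{-1/2}\delta.
$$

This is the third bound in (14). ∎

**Proposition 4 (Estimate for $\Delta_\ell$).** *Let the ensemble consist of $N\ge3$ independent samples from $\mathcal N(m,C)$. Condition on a value of $(\bar u,\hat C)$ for which the hypotheses of Proposition 3 hold. Then*

$$
\big(\mathbb E\|\Delta_\ell\|^2\big)^{1/2}\lesssim(Be^B)^{\ell+1}\sqrt{\frac{1+\operatorname{tr}F^2}N},
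$$

*with a constant depending only on $K_0$ and $\ell$.*

*Proof.* Let $O$ be an orthogonal $N\times N$ matrix fixing $\mathbf1$. The substitution $\Omega\mapsto\Omega O$ preserves the law of the ensemble, fixes $(\bar u,\hat C)$, and maps $Q$ to $QO$. Conditionally, $Q$ is therefore uniform among the matrices with orthonormal rows orthogonal to $\mathbf1$. The quantities $F$, $y$ and $z_j^\infty$ are conditionally deterministic.

For $a\in\mathbb R^N$, write $|a|_N^2=\frac1N\sum_ia_i^2$. Orthonormality of the rows of $Q$ gives

$$
\Big\|\frac1N\sum_ia_i\xi_i\Big\|\le|a|_N,\qquad\big|(\langle z,\xi_i\rangle)_i\big|_N=\|z\|.\tag{17}
$$

*Step 1: stability.* For $t\in[-B,B]$, Taylor's formula reads

$$
h_F(t)=h_F(-B)+h_F'(-B)(t+B)+\int_{-B}^Bh_F''(u)(t-u)_+\,du.
$$

Its matrix coefficients do not depend on $t$. We may thus apply (17) to each term. With (11), this gives, for $t,t'\in[-B,B]^N$,

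$$
\Big\|\frac1N\sum_i\big(h_F(t_i)-h_F(t_i')\big)\xi_i\Big\|\le3e^B|t-t'|_N.
$$

The part of $V$ containing $y$ changes by at most $e^B|t-t'|_N\|Fy\|$.

Now let $t,t'$ be the truncated exponents belonging to $z,z'$, where $\|z'\|\lesssim1$. If $\|z-z'\|\le1$, then (17) gives $|t-t'|_N\lesssim\|z-z'\|$. Otherwise $|t-t'|_N\le2B\|z-z'\|$. In either case,

$$
\|V(z)-V(z')\|\lesssim Be^B\|z-z'\|.\tag{18}
$$

*Step 2: fluctuation at a fixed point.* For deterministic $z$ with $\sigma=\|z\|\lesssim1$, we claim that

$$
\mathbb E\|V(z)-V_\infty(z)\|^2\lesssim e^{2B}\,\frac{1+\operatorname{tr}F^2}N.\tag{19}
$$

Both maps vanish at $z=0$, so assume $\sigma>0$. Put $n=z/\sigma$ and $g_i=\langle n,\xi_i\rangle$, and write $\xi_i=g_in+\xi_i^\perp$. The vector $g$ is uniform on the sphere $|g|_N=1$ in $\mathbf1^\perp$, and it determines all the $t_i$.

Fix a coordinate $k$, and let $f_k$ be the corresponding entry of $F$. Given $g$, the vector $(\xi^\perp_{i,k})_{i\le N}$ has length at most $\sqrt N$ and is rotation invariant in the $(N-2)$-dimensional space $\{\mathbf1,g\}^\perp$. Hence

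$$
\mathbb E\Big(\frac1N\sum_ih_{f_k}(t_i)\xi^\perp_{i,k}\Big)^2\le\frac{e^{2B}}{N-2}.
$$

Multiplying by $f_k^2$ and summing over $k$ accounts for the trace term in (19).

The rest of the $k$-th coordinate of $V(z)-V_\infty(z)$ equals $f_kn_kX_{k,1}-f_ky_kX_{k,0}$, where

$$
X_{k,\nu}=\frac1N\sum_i\varphi_k(g_i)g_i^\nu-\mathbb E\big[h_{f_k}(\sigma G-\sigma^2/2)G^\nu\big],\qquad\varphi_k(x)=h_{f_k}\big([\sigma x-\sigma^2/2]_B\big).
$$

The function $\varphi_k$ is bounded by $e^B$ and has Lipschitz constant at most $\sigma e^B$.

Realize $g$ by centering and normalizing a standard Gaussian vector $\mathbf G\in\mathbb R^N$. If $\bar G$ and $\hat\sigma^2$ are the empirical mean and variance of $\mathbf G$, then

$$
\mathbb E|g-\mathbf G|_N^2=\mathbb E\bar G^2+\mathbb E(1-\hat\sigma)^2\le3/N.
$$

We now bound $X_{k,\nu}$ in three parts.

- Replacing $g$ by $\mathbf G$ changes the sum by at most $(1+\sigma)e^B|g-\mathbf G|_N$.
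- The resulting average of independent variables has variance at most $e^{2B}/N$.
- Removing the truncation changes its expectation by $O(e^{-cB^2})=O(1/N)$ for some $c>0$. This follows from (11) and the Gaussian tail bound.

Thus $\mathbb EX_{k,\nu}^2\lesssim e^{2B}/N$, uniformly in $k$. Since $\|Fn\|\le1$ and $\|Fy\|\lesssim1$, summing over $k$ proves (19).

*Step 3: propagation.* By (12), $z_j-z_j^\infty=-F\sum_{i<j}\Delta_i$. Applying (18) and (19) at $z_j^\infty$ gives

$$
\|\Delta_j\|_{L^2}\lesssim Be^B\sum_{i<j}\|\Delta_i\|_{L^2}+e^B\sqrt{(1+\operatorname{tr}F^2)/N}.
$$

Induction on $j\le\ell$ concludes the proof. ∎

**Theorem 3 (Optimal rates beyond saturation).** *Let Assumption 1 hold, and fix $\ell\ge1$ and $\varepsilon>0$. Suppose that $u^\dagger$ satisfies (3) with $1\le s\le\ell+1$. Let $\|\eta\|\le\delta$ and $N\ge\delta^{-2-\varepsilon}$. With probability tending to one as $\delta\to0$, Algorithm 1 terminates and its output satisfies*

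$$
\|v-u^\dagger\|\lesssim\delta^{1-\gamma/s}.
$$

*The constant and the bound on the failure probability are independent of $\eta$ and $N$.*

*Proof.* We use two standard inequalities for positive compact operators $X,Y$; see [19] for the matrix versions, which extend by finite-rank approximation. For $0<a\le1$ and Lipschitz $g$,

$$
\|X^a-Y^a\|\le\|X-Y\|^a,\qquad\|g(X)-g(Y)\|_{\rm HS}\le\operatorname{Lip}(g)\|X-Y\|_{\rm HS}.\tag{20}
$$

*Step 1: a nearby truth in the ensemble span.* Both $\mathbb E\|\bar u-m\|^2$ and $\mathbb E\|\hat C-C\|_{\rm HS}^2$ are $O(1/N)$. By Markov's inequality and the law of large numbers, with probability tending to one,

$$
\|\bar u-m\|+\|\hat C-C\|_{\rm HS}\le\delta^{1+\varepsilon/4},\qquad\operatorname{tr}\hat M\lesssim1.\tag{21}
$$

Condition on such a value of $(\bar u,\hat C)$. Put $w=\Psi^*\omega$ and $\theta^\dagger=S^{s-1/2}w$, and define

$$
\tilde u=\bar u+\hat CA^*\hat M^{s-1}\omega=\bar u+E\theta^\dagger.
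$$

By (20) and (21),

$$
A(\tilde u-u^\dagger)=A(\bar u-m)+(\hat M^s-M^s)\omega=o(\delta).
$$

Hence $\tilde\eta=d-A\tilde u$ has norm at most $2\delta$ for small $\delta$. Moreover, $y=\theta^\dagger+S^{-1/2}\zeta$ with $\zeta=\Psi^*\tilde\eta$. Propositions 3 and 4 therefore apply for $1\le\alpha\le\delta^{-2}$.

Injectivity of $A$ and (3) give $u^\dagger=m+CA^*M^{s-1}\omega$. Thus

$$
\tilde u-u^\dagger=CA^*\chi+O(\delta),\qquad\chi=(\hat M^{s-1}-M^{s-1})\omega.
$$

Applying $A$ shows that $\|M\chi\|\lesssim\delta$. By (20), $\|\chi\|\lesssim\delta^{\min(1,s-1)}\le\delta^{1-1/s}$. Inequality (4) with $\nu=1$ now yields

$$
\|\tilde u-u^\dagger\|\lesssim\delta^{1-\gamma/s}.\tag{22}
$$

*Step 2: the sampling error.* Let $\alpha_{\max}$ be the power of two in $[K_2\delta^{-1/s},2K_2\delta^{-1/s})$, where $K_2$ is a constant fixed below. For small $\delta$ we have $\alpha_{\max}\le\delta^{-2}$. Also

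$$
1+\operatorname{tr}F^2\le1+\alpha\operatorname{tr}\hat M\lesssim\alpha.
$$

By Proposition 4 and a union bound,

$$
\|\Delta_\ell\|\le\sqrt\alpha\,\delta\qquad\text{for all }\alpha\in\{1,2,4,\dots,\alpha_{\max}\},\tag{23}
$$

except with probability $\lesssim\log(1/\delta)(Be^B)^{2\ell+2}/(N\delta^2)$. Since $Be^B=N^{o(1)}$, this tends to zero uniformly over $N\ge\delta^{-2-\varepsilon}$. We assume (23) from now on.

*Step 3: the discrepancy principle.* For each $\alpha$ in (23), equation (13) gives

$$
d-Av(\lambda_\ell)=\big[(I-\Psi\Psi^*)\tilde\eta+\Psi R\zeta\big]+\Psi RS^sw-\Psi S^{1/2}(I-F)\Delta_\ell.
$$

By orthogonality and (14), the bracket has norm at most $2\ell\delta$. The last term has norm at most $\delta$, because $\|S^{1/2}(I-F)\|\le\alpha^{-1/2}$. Therefore

$$
\Big|\,\|d-Av(\lambda_\ell)\|-\|RS^sw\|\,\Big|\le(2\ell+1)\delta.\tag{24}
$$

By (14), we can fix $K_2$ so that $\|RS^sw\|\le\delta$ at $\alpha=\alpha_{\max}$ for all small $\delta$. The algorithm then stops at some $\alpha\le\alpha_{\max}$.

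At the stopping value, (24) gives $\|RS^sw\|\le(4\ell+3)\delta$. Since $R$ is diagonal, Hölder's inequality gives

$$
\|R\theta^\dagger\|\le\|S^sRw\|^{1-1/(2s)}\|Rw\|^{1/(2s)}\lesssim\delta^{1-1/(2s)}.
$$

We also have

$$
\theta_\ell-\theta^\dagger=-R\theta^\dagger+(I-R)S^{-1/2}\zeta+(I-F)\Delta_\ell.
$$

By (14) and (23), the last two terms are $O(\sqrt{\alpha_{\max}}\,\delta)$. Together with the stopping criterion, this gives

$$
\|\theta_\ell-\theta^\dagger\|\lesssim\delta^{1-1/(2s)},\qquad\|A(v-\tilde u)\|\lesssim\delta.
$$

*Step 4: return to the norm of $\mathcal U$.* The polar decomposition of $\Omega$ gives

$$
v-\tilde u=\Omega Q^T(\theta_\ell-\theta^\dagger)=\hat C^{1/2}x,\qquad\|x\|\lesssim\delta^{1-1/(2s)}\le\delta^{1/2}.
$$

By (20) and (21), $\|\hat C^{1/2}-C^{1/2}\|\le\delta^{1/2}$. Hence $v-\tilde u=C^{1/2}x+O(\delta)$ and $\|AC^{1/2}x\|\lesssim\delta$.

The polar decomposition of $AC^{1/2}$ gives $AC^{1/2}x=M^{1/2}x'$ with $\|x'\|\le\|x\|$. Applying (4) with $\nu=\frac12$, we obtain

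$$
\|v-\tilde u\|\lesssim\delta+\delta^{1-2\gamma}\delta^{2\gamma(1-1/(2s))}\lesssim\delta^{1-\gamma/s}.
$$

Combining this with (22) concludes the proof. ∎

**Corollary 1 (One ensemble-specific update beats every common schedule).** *In the setting of Theorem 3, let $u^\dagger\ne m$ and $s>1+\gamma$. With probability tending to one, for at least one of the two data vectors $d=d^\pm$ of Theorem 2,*

$$
\|v-u^\dagger\|\lesssim\delta^{\frac\gamma{1+\gamma}-\frac\gamma s}\ \inf\|x_k-u^\dagger\|.
$$

*The exponent is positive. The infimum is over all $k$ and all sequences of common steps started from the same ensemble.*

*Proof.* Apply Theorem 3 to both $d^+$ and $d^-$, and intersect the resulting events with that of Theorem 2. By Theorem 1, every $x_k$ belongs to $\mathcal H(d)$. ∎

For instance, suppose that $A$ and $C$ are both diagonal with entries $j^{-2}$. Then $\gamma=\frac13$. Common corrections cannot improve on $\delta^{3/4}$, while Algorithm 1 attains $\delta^{1-1/(3s)}$.

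**Remark 6 (Other ensembles).** The size $N\ge\delta^{-2-\varepsilon}$ puts the Monte Carlo error below the noise, and we do not claim that it is minimal. The same error bound holds for any ensemble with $\|\bar u-m\|+\|\hat C-C\|_{\rm HS}=o(\delta)$, after a sufficiently large dilation as in Proposition 2. Indeed, the matrix $R=(I-F)(I-F^2)^\ell$ satisfies (14), and the remainder in Proposition 2 satisfies (23) once $\rho$ is large. The rest of the proof is unchanged. For a truncated Karhunen–Loève ensemble with prior eigenvalues $j^{-b}$, this requires only $N\delta^{1/(b-1/2)}\to\infty$.

## 7 Conclusion

For linear problems, every common covariance correction produces an average of Tikhonov solutions. Adaptive step sizes and multiplicative inflation can reduce the number of iterations, but they cannot remove saturation. Ensemble-specific factors contribute the additional term in (8). When they are chosen from the dual functions of the members, this term cancels the Tikhonov bias to any prescribed order, and one Kalman update is order optimal.

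This shows that the qualitative gap observed in [6] can be a gap in convergence rates, and it identifies the term that makes this possible. Our factors differ from those of EnKI-MC (II), and the experiments in [6] use truths drawn from the prior, so the theorems do not predict the size of the gains reported there. The accuracy of that particular rule remains open, as do the extensions to nonlinear forward maps and to finite ensembles with perturbed observations.

## References

[1] M. A. Iglesias, K. J. H. Law and A. M. Stuart. Ensemble Kalman methods for inverse problems. *Inverse Problems* 29, 045001, 2013.

[2] C. Schillings and A. M. Stuart. Analysis of the ensemble Kalman filter for inverse problems. *SIAM J. Numer. Anal.* 55, 1264–1290, 2017.

[3] J. L. Anderson. An adaptive covariance inflation error correction algorithm for ensemble filters. *Tellus A* 59, 210–224, 2007.

[4] N. K. Chada and X. T. Tong. Convergence acceleration of ensemble Kalman inversion in nonlinear settings. *Math. Comp.* 91, 1247–1280, 2022.

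[5] M. Iglesias and Y. Yang. Adaptive regularisation for ensemble Kalman inversion. *Inverse Problems* 37, 025008, 2021.

[6] C. G. Krishnanunni, J. Wittmer, T. Bui-Thanh and Q. P. Nguyen. A new look at the ensemble Kalman filter for inverse problems: duality, non-asymptotic analysis and convergence acceleration. arXiv:2601.17305, 2026.

[7] L. Bungert and P. Wacker. Complete deterministic dynamics and spectral decomposition of the linear ensemble Kalman inversion. arXiv:2104.13281, 2021.

[8] E. Qian and C. Beattie. The fundamental subspaces of ensemble Kalman inversion. arXiv:2409.08862, 2024.

[9] F. Parzer and O. Scherzer. On convergence rates of adaptive ensemble Kalman inversion for linear ill-posed problems. *Numer. Math.* 152, 371–409, 2022.

[10] M. Tienstra. Early stopping for ensemble Kalman–Bucy inversion. arXiv:2403.18353, 2024.

[11] B. Che, D. Z. Huang, X. Mao and W. Wang. Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout. arXiv:2611.19845, 2026.

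[12] H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[13] F. Natterer. Error bounds for Tikhonov regularization in Hilbert scales. *Applicable Analysis* 18, 29–37, 1984.

[14] R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, second edition, 2012.

[15] O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. *Information and Inference* 13, 2024.

[16] S. Vernon, E. Bach and O. R. A. Dunbar. Nesterov acceleration for ensemble Kalman inversion and variants. *J. Comput. Phys.*, 2025.

[17] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133, 2017.

[18] M. R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.* 4, 303–320, 1969.

[19] R. Bhatia. *Matrix Analysis*. Springer, 1997.
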